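\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Stochastic Search with Gaussian Smoothing:\\ Nearly optimal sample complexity at high accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuning a policy in a simulator leads to a nonsmooth, nonconvex problem in which only noisy function values are available. Ghadimi and Powell find an $\epsilon$-stationary point of a $\delta$-accurate Gaussian smoothing of such an objective with $O(d^3\delta^{-1}\epsilon^{-4})$ evaluations. We show that, for a $1$-Lipschitz objective and $\epsilon\le 1/d$, the right order is $d^{3/2}\delta^{-1}\epsilon^{-3}$, up to a subpolynomial factor and under a mild condition on the dimension. A corrected averaging step attains this order with two evaluations per simulated trajectory. Our main result is a lower bound of order $d\delta^{-1}\epsilon^{-3}\min\{d,1/\epsilon\}^{1/2}$, up to the same factor. It holds for all randomized algorithms, even if they reuse trajectories and reduce the smoothing parameter adaptively. In particular, stationarity of the smoothed function is polynomially harder to achieve than Goldstein stationarity.
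\end{abstract}

\section{Introduction}

A storage device facing rolling wind forecasts can be operated by a deterministic lookahead model with tunable coefficients. To evaluate one choice of coefficients, we must simulate a whole trajectory and solve a linear program in every period. The resulting cost is noisy, and in general it is neither smooth nor convex in the coefficients. The practical question is how many such evaluations the tuning requires.

\citet{GP} study this question for an $L_0$-Lipschitz objective $F$ on $\bbr^d$. Following \citet{NS}, they replace $F$ by its Gaussian smoothing $F_\eta$, with $\eta$ chosen so that $|F_\eta-F|\le\delta$. Their stochastic averaging numerical gradient (SANG) method evaluates each trajectory twice. For a fixed initial optimality gap $\Delta$, it finds a point with $\E\|\nabla F_\eta(\theta)\|^2\le\epsilon^2$ after $O(L_0^4d^3\delta^{-1}\epsilon^{-4})$ evaluations. (Their $\epsilon$ is our $\epsilon^2$.)

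Later work has mostly used smoothing over a ball. \citet{LZJ} make the gradient of the smoothed function small with $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ evaluations. \citet{CXL} improve this to $O(d^{3/2}\delta^{-1}\epsilon^{-3})$, using mini-batches and four evaluations per sample. \citet{KS} obtain $O(d\delta^{-1}\epsilon^{-3})$, but only for Goldstein stationarity, which asks that some convex combination of nearby gradients be small. Matching lower bounds for that criterion are proved by \citet{Zhang26} on Euclidean balls, and by \citet{XY} on the whole space for a restricted range of gaps. These lower bounds are linear in $d$. They leave open whether the extra factor $\sqrt d$ is necessary when the gradient of the smoothed function itself must be small.

This paper has three contributions. First, we add a correction to the averaging step of SANG and reduce its complexity to
\begin{equation}\label{intro_up}
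O\left(\frac{d^{3/2}L_0^3(\Delta+\delta)}{\delta\epsilon^3}\right).
\end{equation}
This is the order that \citet{CXL} obtain for ball smoothing. What we add here is that two evaluations per trajectory suffice. Second, and this is the main result, we prove that for $\Delta\ge\delta$ every algorithm needs
\begin{equation}\label{intro_low}
\frac1\Gamma\cdot\frac{dL_0^3\Delta}{\delta\epsilon^3}\,\min\Big\{d,\frac{L_0}{\epsilon}\Big\}^{1/2}
\end{equation}
evaluations. Here $\Gamma$ is the subpolynomial factor defined in \eqref{Gamma}, and we assume $\min\{d,L_0/\epsilon\}\ge\Gamma$. Thus, when $\epsilon\le L_0/d$, the bound \eqref{intro_up} is optimal up to $\Gamma$ in all five parameters jointly. Third, \eqref{intro_low} shows that the rate of \citet{KS} cannot be attained for the smoothed gradient, whatever schedule of decreasing smoothing parameters is used. For $\epsilon>L_0/d$ our bounds do not match, and we do not claim that \eqref{intro_up} is optimal there.

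Several of our tools come from earlier work. The algorithm combines recursive momentum \citep{CO} with a Hessian correction at a random point of the last step \citep{Zhang20}. It estimates the Hessian through Stein's identity, as in \citet{BG}, and controls variances by concentration, as in \citet{Shamir}. The lower bound belongs to the family of hidden-chain arguments \citep{CDHS,Arj}. The closest is that of \citet{XY}, who also place a gated estimation problem between consecutive links and use recursion to lengthen the chain. We also borrow the tree of compressed tensor products from sketching \citep{Ahle}, and soft decision trees from \citet{JJ}. The new idea is to make stationarity force the computation of a product of many hidden vectors, so that partial knowledge of these vectors is useless.

Section~\ref{sec_model} describes the model, and Section~\ref{sec_alg} analyzes the algorithm. We construct the hard problem in Section~\ref{sec_hard}, prove the lower bound in Section~\ref{sec_low}, and conclude in Section~\ref{sec_concl}.

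\section{Simulation Model}\label{sec_model}

The model has three elements.

\medskip\noindent{\bf The objective function}\\
We minimize $F(\theta)=\E_\omega[\bar F(\theta,\omega)]$ over $\bbr^d$, starting from $\theta^0=0$. A problem is \emph{admissible} if $\bar F(\cdot,\omega)$ is $L_0$-Lipschitz for every $\omega$ and $F(0)-\inf F\le\Delta$. These are the assumptions of \citet{GP}.

\medskip\noindent{\bf The available information}\\
Let $\omega^1,\omega^2,\ldots$ be independent trajectories. In one \emph{evaluation}, an algorithm chooses a point $\theta$ and an index $i$, and observes $\bar F(\theta,\omega^i)$. The choices may be randomized and adaptive, and an index may be used any number of times. The algorithm may output any point.

\medskip\noindent{\bf The stationarity measure}\\
For a Lipschitz function $f$, let $f_\sigma(\theta)=\E f(\theta+\sigma v)$. Throughout, $v$ and $v'$ are independent standard Gaussian vectors of the appropriate dimension. Given $\delta>0$, we set
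\[
\eta=\frac{\delta}{L_0\sqrt d},
\]
so that $|F_\sigma-F|\le\delta$ for all $\sigma\le\eta$. The goal is an output $\theta$ with $\E\|\nabla F_\eta(\theta)\|^2\le\epsilon^2$, where $0<\epsilon\le L_0$.

\medskip
We use the following standard facts. A Lipschitz function $f$ is differentiable almost everywhere, and $\nabla f_\sigma(\theta)=\E\nabla f(\theta+\sigma v)$. If $f$ is $\lambda$-Lipschitz, then
\begin{equation}\label{gauss}
\operatorname{Var}f(v)\le\lambda^2,\qquad \PP\{|f(v)-\E f(v)|\ge t\}\le2e^{-t^2/(2\lambda^2)}.
\end{equation}
If $k$ is uniform on the unit sphere of $\bbr^n$ and $z$ is fixed, then
\begin{equation}\label{cap}
\PP\{\ip{k}{z}>\|z\|/2\}\le e^{-n/8}.
\end{equation}

\section{The Stochastic Search Algorithm}\label{sec_alg}

A running average of gradient estimates lags behind the current iterate. The same two evaluations that estimate the gradient also estimate the Hessian, and this allows us to remove the lag. With $v,v',\omega$ independent, define
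\begin{equation}\label{defZ}
Z(\theta)=\frac{\bar F(\theta+\eta v,\omega)-\bar F(\theta+\eta v',\omega)}{\eta}.
\end{equation}

\begin{lemma}\label{lem_est}
For an admissible problem and all $\theta,y\in\bbr^d$:
\begin{itemize}
\item[a)] $\E[Z(\theta)v]=\nabla F_\eta(\theta)$, $\ \E[Z(\theta)(vv^\top-I)]=\eta\nabla^2F_\eta(\theta)$, and $\|\nabla^2F_\eta(\theta)\|\le L_0/\eta$.
\item[b)] $\E\|Z(\theta)v\|^2\le16dL_0^2$ and $\E\|Z(\theta)(vv^\top-I)y\|^2\le64dL_0^2\|y\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The two identities follow by differentiating the Gaussian density. The term containing $v'$ drops out by independence. For unit vectors $y,y'$, we also have $\eta\, y^\top\nabla^2F_\eta(\theta)y'=\E[\ip{\nabla F(\theta+\eta v)}{y}\ip{v}{y'}]\le L_0$.

Given $\omega$, $Z(\theta)$ is a centered $\sqrt2L_0$-Lipschitz function of $(v,v')$. Integrating the tail bound in \eqref{gauss} gives $(\E Z^4)^{1/2}\le8L_0^2$. Moreover, $(\E\|v\|^4)^{1/2}\le2d$. If $y$ is the first coordinate vector, then
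\[
\|(vv^\top-I)y\|^2=(v_1^2-1)^2+v_1^2\sum_{i\ge2}v_i^2,
\]
which has $L^2$ norm at most $\sqrt{60}+\sqrt{3(d^2-1)}\le8d$. Part b) follows from the Cauchy--Schwarz inequality and rotation invariance.
\end{proof}

\begin{algorithm}[h]
\caption{Stochastic averaging with a curvature correction}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\alpha\in(0,1]$ and an iteration limit $N$. Set $\beta=\eta\sqrt\alpha/(16L_0\sqrt d)$.
\STATE Let $\bar G^0$ be the average of $\lceil1/\alpha\rceil$ independent copies of $Z(\theta^0)v$.
\FOR{$k=1,\ldots,N$}
\STATE Set $y^k=-\beta\bar G^{k-1}$ and $\theta^k=\theta^{k-1}+y^k$.
\STATE Draw fresh $v,v',\omega$ and a uniform $t\in[0,1]$. Set $\bar G^k=(1-\alpha)\bar G^{k-1}+G^k$, where
\[
G^k=Z(\theta^{k-1}+ty^k)\Big[\alpha v+\frac{1-\alpha+\alpha t}{\eta}(vv^\top-I)y^k\Big].
\]
\ENDFOR
\STATE Output $\theta^R$, where $R$ is uniform on $\{0,\ldots,N-1\}$.
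\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_up}
For every admissible problem, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla F_\eta(\theta^R)\|^2+\frac14\E\|\bar G^R\|^2\le dL_0^2\left(\frac{48(\Delta+\delta)}{\delta\sqrt\alpha\,N}+32\alpha\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_est}.a, the mean of $G^k$ given the past is
\[
\int_0^1\frac{d}{dt}\Big[(1-\alpha+\alpha t)\nabla F_\eta(\theta^{k-1}+ty^k)\Big]dt=\nabla F_\eta(\theta^k)-(1-\alpha)\nabla F_\eta(\theta^{k-1}).
\]
Hence the error $e^k=\bar G^k-\nabla F_\eta(\theta^k)$ equals $(1-\alpha)e^{k-1}$ plus a martingale difference. By Lemma~\ref{lem_est}.b, the second moment of this difference is at most $32dL_0^2\alpha^2+128dL_0^2\,\E\|y^k\|^2/\eta^2$. With our choice of $\beta$, this gives
\[
\E\|e^k\|^2\le(1-\alpha)\E\|e^{k-1}\|^2+32dL_0^2\alpha^2+\frac\alpha2\E\|\bar G^{k-1}\|^2.
\]
Since $\E\|e^0\|^2\le16dL_0^2\alpha$, summation yields
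\begin{equation}\label{errsum}
\sum_{k=0}^{N-1}\E\|e^k\|^2\le16dL_0^2+32dL_0^2\alpha N+\frac12\sum_{k=0}^{N-1}\E\|\bar G^k\|^2.
\end{equation}
The bound on $\nabla^2F_\eta$ and the inequality $\beta L_0/\eta\le1/16$ imply
\[
\|\nabla F_\eta(\theta^k)\|^2+\frac{15}{16}\|\bar G^k\|^2\le\frac2\beta\big[F_\eta(\theta^k)-F_\eta(\theta^{k+1})\big]+\|e^k\|^2.
\]
We sum over $k$ and use \eqref{errsum}, $F_\eta(0)-\inf F_\eta\le\Delta+\delta$, and $2/\beta=32dL_0^2/(\delta\sqrt\alpha)$.
\end{proof}

\begin{corollary}\label{cor_up}
Let $\alpha=\epsilon^2/(64dL_0^2)$ and $N=\lceil768\,d^{3/2}L_0^3(\Delta+\delta)/(\delta\epsilon^3)\rceil$. Then Algorithm~\ref{alg} achieves $\E\|\nabla F_\eta(\theta^R)\|^2\le\epsilon^2$ with at most $4N$ evaluations, two for each trajectory.
\end{corollary}

\begin{proof}
Each of the two terms in Theorem~\ref{thm_up} is at most $\epsilon^2/2$, and $\lceil1/\alpha\rceil\le N$.
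\end{proof}

\section{Designing a Hard Problem}\label{sec_hard}

We first describe the idea informally. The problem has $T$ stages. In each stage, a noisy linear term pushes a block $w$ of variables toward a hidden unit vector. A gate reveals the next stage once the inner product of $w$ with this vector is of constant size. To fit many stages into the gap $\Delta$, we make the unit of length smaller than the smoothing radius $\eta\sqrt d$ by a large factor $\rho$.

The difficulty is that the gate must then respond to points of norm about $\rho$. An algorithm could open it by scaling up an estimate whose correlation with the hidden vector is only $1/\rho$. We therefore let the gate test a product of $D\approx\log_2d$ hidden vectors. Correlations multiply, so rough estimates of the factors do not open the gate. A known cubic term ensures that every stationary point holds the product.

\subsection{The parameters}

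For a sufficiently large absolute constant $C$, let
\begin{equation}\label{Gamma}
\Lambda=\log\frac{dL_0\Delta}{\delta\epsilon},\qquad \Gamma=\Big(\Lambda\,e^{(\log\log d)^2}\Big)^{C}.
\end{equation}
In this section and the next, we assume
\begin{equation}\label{regime}
d\ge16,\qquad \epsilon\le L_0,\qquad\Delta\ge\delta,\qquad\min\{d,L_0/\epsilon\}\ge\Gamma.
\end{equation}
We set
\begin{gather*}
K=\Gamma^{1/27},\qquad h=\lceil\log_2\log_2d\rceil,\qquad D=2^h,\qquad \tau=10^{-6}9^{-h},\qquad m=\lfloor d/K\rfloor,\\
\rho=K^{-8}\min\{d,L_0/\epsilon\}^{1/2},\qquad s_0=\frac{\rho}{4\sqrt d},\qquad \nu=\frac{L_0}{K^5\epsilon}.
\end{gather*}
Let $T=2^p$ be the largest power of two not exceeding $\Delta L_0\rho/(16K^5\delta\epsilon)$. Then
\[
T\ge2,\qquad p,D\le3\Lambda,\qquad \rho\ge K^5,\qquad s_0\le K^{-8},\qquad \rho^2\le K^{-11}\nu,\qquad \rho^2\le2K^{-15}m.
\]

Constants in $O(\cdot)$ are absolute and do not depend on $C$. By taking $C$ large, we may assume that $K$ exceeds any given expression of the form $\Lambda^{O(1)}e^{O(h^2)}$, such as $\tau^{-h-1}$ or $256D^2$. We do so without further comment.

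A quantity is \emph{negligible} if its norm is at most $e^{C_1\Lambda-K/C_1}$ for an absolute constant $C_1$ that does not depend on $C$. Since $d,K,\rho,\nu,T\le e^\Lambda$, a negligible quantity stays negligible when multiplied by fixed powers of these parameters. For large $C$, each negligible quantity below is less than $K^{-10}$.

We write $[t]_a^b$ for the projection of $t$ onto $[a,b]$, $\Pi$ for the projection onto the centered ball of radius $\rho$, and $\hat x=x/\|x\|$.

\subsection{The product tree}

The following is a standard restricted isometry property for rank-one matrices \citep[see][]{CP}.

\begin{lemma}\label{lem_Q}
There is an absolute integer $C_0$ such that, for every $n$, some bilinear map $Q:\bbr^n\times\bbr^n\to\bbr^{C_0n}$ satisfies $\|x\|\|y\|\le\|Q(x,y)\|\le2\|x\|\|y\|$ for all $x,y$.
\end{lemma}

\begin{proof}
Give $Q$ independent $\mathcal N(0,1/(C_0n))$ coefficients. For fixed unit vectors $x,y$, we have $\|Q(x,y)\|\in[0.9,1.1]$ except with probability $2e^{-cC_0n}$, where $c>0$ is absolute. The unit sphere has a $0.01$-net of at most $201^n$ points. For large $C_0$, some $Q$ therefore satisfies these bounds on all pairs from the net. The maximum $M$ of $\|Q\|$ over all unit pairs obeys $M\le1.1+0.02M$, so $M\le1.13$. The minimum is at least $0.9-0.02M\ge0.87$. Now divide $Q$ by $0.87$.
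\end{proof}

Fix such a map in each dimension, and denote all of them by $Q$. Consider a complete binary tree with leaves $l=1,\ldots,D$ and root $o$. A node $a$ has height $|a|\in\{0,\ldots,h\}$ and, unless it is a leaf, children $a0$ and $a1$. For $x=(x_1,\ldots,x_D)\in(\bbr^m)^D$, define
\[
\Psi_l(x)=x_l,\qquad\Psi_a(x)=Q(\Psi_{a0}(x),\Psi_{a1}(x)),\qquad\Psi=\Psi_o.
\]
The map $\Psi$ is multilinear. Applying Lemma~\ref{lem_Q} along the path from $l$ to $o$ gives $M\|x_l\|\le\|\Psi(x)\|\le2^hM\|x_l\|$, where $M$ does not depend on $x_l$. Hence, if $x'$ differs from $x$ only in block $l$ and $x_l\ne0$, then
\begin{equation}\label{swap}
\|\Psi(x')\|\le D\,\frac{\|x_l'\|}{\|x_l\|}\,\|\Psi(x)\|.
\end{equation}

Each node $a$ carries two blocks of variables $w_a,w_a'\in\bbr^{C_0^{|a|}m}$. Define $\varphi$ and $\Phi$ by $\varphi(0)=\Phi(0)=0$, $\nabla\varphi=\Pi$, and $\Phi'(t)=[t]_{-1000\rho}^{1000\rho}$. Let
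\begin{align*}
\psi(w,w')&=\varphi(w)+\Phi\big(\varphi(w)-\varphi(w')\big)+2000\rho\,\varphi(w'),\\
W&=\sum_a\tau^{|a|}\psi(w_a,w_a')-8\sum_{|a|\ge1}\tau^{|a|}\ip{\Pi w_a}{Q(\Pi w_{a0},\Pi w_{a1})}.
\end{align*}
The function $\psi$ is nonnegative and $O(\rho^2)$-Lipschitz. It acts as a quartic penalty on $w$. The auxiliary block $w'$ cancels the increase in $\|w\|^2$ caused by smoothing, for every value of the smoothing parameter.

\subsection{The decision tree}

The stages $j=0,\ldots,T-1$ are the leaves, from left to right, of a second complete binary tree. We call its internal nodes \emph{switches}. Switch $n\in\{1,\ldots,T-1\}$ is the lowest common ancestor of stages $n-1$ and $n$. It has a height $i(n)\in\{1,\ldots,p\}$ and a unit vector $k_n\in\bbr^{\lceil K\rceil}$, called its \emph{key}.

All switches of height $i$ share one block of variables $z_i\in\bbr^{\lceil K\rceil}$. This sharing allows $T$ to be much larger than $d$. With $U(y)=\sqrt{1+\|y\|^2}$ and $\zeta(y)=\nabla U(y)=y/U(y)$, define, for $i=i(n)$,
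\[
g_n(z)=\ip{k_n}{z_i}-\tfrac12U(z_i),\qquad\chi_n(z)=[2^{-i}g_n(z)]_0^1,\qquad t_n(z)=\ip{k_n}{\zeta(z_i)}.
\]

Consider a walk down from the root that turns right at switch $n$ with probability $\chi_n(z)$. Let $q_n(z)$ be the probability that it visits switch $n$, and $\pi_j(z)$ the probability that it ends at stage $j$. For any constants $S_0,\ldots,S_{T-1}$, we have almost everywhere
\begin{equation}\label{treegrad}
\sum_jS_j\nabla_{z_i}\pi_j=\sum_{n:\,i(n)=i}q_n\,\frac{S_n^+-S_n^-}{2^i}\,\mathbf 1\{0<g_n<2^i\}\Big(k_n-\frac{\zeta(z_i)}2\Big).
\end{equation}
Here $S_n^+$ and $S_n^-$ are the expected terminal values of the walk started at the right and left child of $n$. The formula holds because $q_n$ and $S_n^\pm$ do not depend on $z_i$.

Let $P_j$ be the sum of $i2^i$ over the heights $i$ at which the path to $j$ turns right. Then $0\le P_j\le2pT$. Suppose that $j^+$ and $j^-$ lie in the right and left subtrees of a switch of height $i$. Since $\sum_{i'<i}i'2^{i'}=(i-2)2^i+2$, we have
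\begin{equation}\label{reward}
2^i\le P_{j^+}-P_{j^-}\le2p\,2^i.
\end{equation}

\subsection{The objective function}

The blocks $w_a,w_a',z_i$ have at most $4DC_0^hm+p\lceil K\rceil\le d$ coordinates in total. We regard them as parts of a vector $x\in\bbr^d$ and ignore the remaining coordinates.

Stage $j$ has hidden vectors $u_j=(u_{j,1},\ldots,u_{j,D})\in(\bbr^m)^D$ satisfying
\begin{equation}\label{unorm}
1/2\le\|u_{j,l}\|\le2.
\end{equation}
Its \emph{gate} is
\[
\gamma_j(w_o)=\big[4\ip{\kappa_j}{\Pi w_o}-1\big]_0^1,\qquad\text{where }\kappa_j=\Psi(u_j)/\|\Psi(u_j)\|.
\]
A trajectory $\omega$ consists of independent vectors $\xi_{j,l}\sim\mathcal N(0,\nu^2I_m/m)$, each replaced by $0$ if its norm exceeds $2\nu$. With the convention $t_T=0$, define
\begin{align*}
\bar S_j(x,\omega)&=KP_j+8\sum_{l=1}^D\big[\ip{u_{j,l}+\xi_{j,l}}{\Pi w_l}\big]_{-\nu}^{\nu}+9K^{-2}\gamma_j(w_o)\,t_{j+1}(z),\\
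\bar H(x,\omega)&=W+K^{-2}\sum_{i=1}^pU(z_i)-\sum_{j=0}^{T-1}\pi_j(z)\bar S_j(x,\omega).
\end{align*}
Let $H=\E_\omega\bar H$. Let $H^0$ be obtained from $\bar H$ by replacing each clipped inner product by $\ip{u_{j,l}}{\Pi w_l}$.

\begin{lemma}\label{lem_reg}
Every $\bar H(\cdot,\omega)$ is $K\nu$-Lipschitz. The supremum norm and the Lipschitz constant of $H-H^0$ are negligible. Moreover, $H(0)-\inf H\le K^2T+K\rho^3$.
\end{lemma}

\begin{proof}
The gradient of $\bar H$ in the blocks $w_a,w_a'$ has norm $O(D\rho^2+D\nu)$. Since $|\bar S_j-KP_j|\le8D\nu+1$, relations \eqref{treegrad} and \eqref{reward} bound the gradient in each $z_i$ by $O(Kp+D\nu)$. The total is at most $K\nu$.

For $\|y\|\le\rho$, the number $\ip{u_{j,l}+\xi_{j,l}}{y}$ has mean $\ip{u_{j,l}}{y}$. It is clipped only if $|\ip{\xi_{j,l}}{y}|\ge\nu/2$, which has probability at most $2e^{-m/(8\rho^2)}$. So the expected clipping error and its gradient in $y$ are negligible on this ball. As $\Pi$ and each $\pi_j$ are $O(1)$-Lipschitz, the second claim follows.

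Finally, $\pi_0(0)=1$ gives $H(0)=pK^{-2}$, while $H^0\ge-16D\rho^3-2KpT-16D\rho-1$.
\end{proof}

\section{The Lower Complexity Bound}\label{sec_low}

We show that the smoothed gradient can be small only where the last stage has positive weight, and then that such points are hard to find.

We begin with the effect of smoothing on a single block. For $0<s\le s_0$ and a block $w$, write
\[
r(w)=\min\{\|w\|,\rho\},\qquad\bar w=\E\,\Pi(w+sv)=\nabla\varphi_s(w),\qquad J(w)=\nabla^2\varphi_s(w).
\]
We have $\|J(w)\|\le1$. Since $s\sqrt d\le\rho/4$, the event $\|sv\|\ge\rho/2$ has negligible probability. So for $\|w\|\le\rho/2$, both $J(w)-I$ and $\bar w-w$ are negligible.

By symmetry and convexity, $\bar w$ is always a nonnegative multiple of $w$. Its norm satisfies
\begin{equation}\label{wbar}
r(w)/2\le\|\bar w\|\le r(w).
\end{equation}
The upper bound follows from $\|J\|\le1$ and $\|\bar w\|\le\rho$. The lower bound follows by integrating $J$ when $\|w\|\le\rho/2$, and from $\|\bar w-\Pi w\|\le\rho/4$ otherwise.

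\begin{lemma}\label{lem_psi}
Let $0<s\le s_0$ and $r=r(w)$, and assume $\|\nabla_{w'}\psi_s(w,w')\|\le1$.
\begin{itemize}
\item[a)] If $\|w\|^2>1000\rho$, then $\|\nabla_w\psi_s(w,w')\|\ge50r^2$.
\item[b)] If $\|w\|^2\le1000\rho$, then $\nabla_w\psi_s(w,w')=cw$ up to a negligible error, for a scalar $c$ with $(1+r^2)/2\le c\le2+r^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $X=\varphi(w+sv)-\varphi(w'+sv')$ is $2s\rho$-Lipschitz in $(v,v')$, and so is $\Phi'(X)$. Let $\bar c=\E\Phi'(X)$. The component of $\Pi(w+sv)$ in any direction is $s$-Lipschitz in $v$. Bounding covariances by \eqref{gauss}, we obtain
\[
\nabla_w\psi_s=(1+\bar c)\bar w+e,\qquad\nabla_{w'}\psi_s=(2000\rho-\bar c)\bar w'+e',\qquad\|e\|,\|e'\|\le2s^2\rho.
\]
Since $|\bar c|\le1000\rho$, the assumption gives $\|\bar w'\|\le1/2$, and hence $\|w'\|\le1$. Integrating \eqref{wbar} along rays in $\E X=\varphi_s(w)-\varphi_s(w')$ yields
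\[
r^2/4-1/2\le\E X\le\|w\|^2/2.
\]

In case a), $r^2\ge1000\rho$. Hence $\bar c\ge\Phi'(\E X)-2s\rho\ge200\rho$, and $\|\nabla_w\psi_s\|\ge100\rho r-2s^2\rho\ge50r^2$.

In case b), $\|w\|\le\rho/2$ and $|\E X|\le500\rho$. Outside an event of negligible probability, both perturbed blocks have norm less than $\rho$, and $|X|<1000\rho$. The gradient $\nabla_w\psi$ at the perturbed point then equals
\[
\big(1+\tfrac12\|w+sv\|^2-\tfrac12\|w'+sv'\|^2\big)(w+sv).
\]
This polynomial has mean $cw$, where $c=1+s^2+(\|w\|^2-\|w'\|^2)/2$. The exceptional event contributes negligibly, by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma rules out approximate stationary points before the last stage. It holds on the whole space.

\begin{lemma}\label{lem_geo}
Assume \eqref{unorm}. If $\pi_{T-1}(z)=0$, then $\|\nabla H_s(x)\|>K^{-3}$ for all $0<s\le s_0$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem_reg}, we then have
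\begin{equation}\label{small}
\|\nabla H^0_s(x)\|\le2K^{-3}.
\end{equation}
Different blocks receive independent perturbations. So smoothing replaces $\Pi w_a$ by $\bar w_a$ in all linear and trilinear terms. Let $\bar\pi_j$ and $\bar\gamma_j$ be the smoothed values of $\pi_j$ and $\gamma_j$ at $x$.

\medskip\noindent\emph{Step 1: the blocks $w_a$ are bounded.}
The $w_a'$ component of \eqref{small} gives $\|\nabla_{w'}\psi_s(w_a,w_a')\|\le2K^{-3}\tau^{-h}\le1$. Thus Lemma~\ref{lem_psi} applies at every node. Let $r_*=\max_ar(w_a)$. The $w_a$ component of \eqref{small}, divided by $\tau^{|a|}$, reads
\begin{equation}\label{node}
\nabla_w\psi_s(w_a,w_a')=8J(w_a)(b_a+\tau f_a)+e_a.
\end{equation}
Here $b_l=\sum_j\bar\pi_ju_{j,l}$ at a leaf, and $b_a=Q(\bar w_{a0},\bar w_{a1})$ elsewhere. The vector $f_a$ comes from the trilinear term of the parent, so $\|f_a\|\le2r_*^2$ and $f_o=0$. The vector $e_a$ collects the residual in \eqref{small} and, at the root, the derivative of the gates. Therefore $\|e_a\|\le\tau^{-h}(2K^{-3}+36K^{-2})\le\tau$.

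If $r_*\ge1$, the right side of \eqref{node} has norm at most $33r_*^2$. At a node attaining $r_*$, this excludes case a) of Lemma~\ref{lem_psi}, and case b) gives $r_*^3/2\le33r_*^2$. Hence $\|w_a\|\le66$ for all $a$, and case b) holds at every node.

\medskip\noindent\emph{Step 2: one stage has almost all the weight.}
Averaging over the perturbations of the blocks $w_a,w_a'$ turns the stage functions of $H^0$ into
\[
S_j(y)=KP_j+8\sum_l\ip{u_{j,l}}{\bar w_l}+9K^{-2}\bar\gamma_jt_{j+1}(y),
\]
where $y$ stands for the perturbed value of $z$. By Step 1, $|S_j-KP_j|\le K/2$. By \eqref{reward}, the numbers $\lambda_n=2^{-i(n)}(S_n^+-S_n^-)$ therefore lie in $[K/2,3Kp]$. From \eqref{treegrad}, we get $\nabla_{z_i}H_s^0(x)=\E V_i(z+sv)$, where
\begin{equation}\label{Vi}
V_i=K^{-2}\zeta-\sum_{n:\,i(n)=i}\left[q_n\lambda_n\mathbf 1\{0<g_n<2^i\}\Big(k_n-\frac\zeta2\Big)+9K^{-2}\pi_{n-1}\bar\gamma_{n-1}\frac{k_n-t_n\zeta}{U}\right]
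\end{equation}
and $\zeta,U$ are evaluated at $y_i$.

Since $\pi_{n-1}\le q_n$, the term of switch $n$ has norm at most $5Kp\,q_n$. The $q_n$ of a given height sum to one. So if one of them is at least $1-2K^{-5}$, all the other switches together contribute at most $10pK^{-4}\le K^{-3}$.

Let $\mathcal B$ be the ball of radius $K^{-6}$ around $z$. It contains $z+sv$ except with negligible probability, because $s\le K^{-8}$ and $z$ has at most $K^2$ coordinates. On $\mathcal B$, each $g_n$ differs from $g_n(z)$ by less than $K^{-5}$.

We now descend from the root. Suppose that the current switch $n$, of height $i$, has $q_n\ge1-2K^{-5}$ on $\mathcal B$. If $K^{-5}\le g_n(z)\le2^i-K^{-5}$, then its indicator in \eqref{Vi} equals one on $\mathcal B$. Since $\ip{k_n}{k_n-\zeta/2}\ge1/2$, we get $\ip{k_n}{V_i}\le-1$ on $\mathcal B$, which contradicts \eqref{small}. Two cases remain. If $g_n(z)<K^{-5}$, we turn left, and if $g_n(z)>2^i-K^{-5}$, we turn right. In either case the opposite turn has probability at most $2^{1-i}K^{-5}$ on $\mathcal B$.

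These losses sum to at most $2K^{-5}$ over all heights. So the descent continues to a stage $j$ with
\begin{equation}\label{dominant}
\pi_j\ge1-2K^{-5}\quad\text{on }\mathcal B.
\end{equation}
By assumption, $j\ne T-1$.

\medskip\noindent\emph{Step 3: the gate of stage $j$ is open.}
Put $b_l^0=u_{j,l}$ at the leaves and $b_a^0=Q(w_{a0},w_{a1})$ elsewhere. By Step 1 and \eqref{dominant}, $\|J(w_a)b_a-b_a^0\|=O(K^{-5})$. Since $8\|f_a\|\le16\cdot66^2$, relation \eqref{node} and Lemma~\ref{lem_psi}.b give
\begin{equation}\label{approxnode}
\|c_aw_a-8b_a^0\|\le10^5\tau=9^{-h}/10,\qquad0<c_a\le2+\|w_a\|^2/2.
\end{equation}
Writing $\Psi_a=\Psi_a(u_j)$, we claim that
\[
\|w_a\|\ge1\qquad\text{and}\qquad\|\hat w_a-\hat\Psi_a\|\le9^{|a|-h}/10.
\]
We argue by induction on the height, using $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$. We have $\|b_a^0\|\ge1/2$, by \eqref{unorm} at a leaf and by the induction hypothesis elsewhere. Then \eqref{approxnode} gives $c_a\|w_a\|\ge3.9$, which forces $\|w_a\|\ge1$. It also gives $\|\hat w_a-\hat b_a^0\|\le9^{-h}/10$. This proves the claim at the leaves.

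At any other node, $Q(\hat\Psi_{a0},\hat\Psi_{a1})$ has norm at least one and lies within $4\cdot9^{|a|-1-h}/10$ of $Q(\hat w_{a0},\hat w_{a1})$. So $\|\hat b_a^0-\hat\Psi_a\|\le8\cdot9^{|a|-1-h}/10$, and the claim follows.

At the root, we obtain $\ip{\kappa_j}{w_o}\ge0.9$. Since $\|w_o\|\le66$ and $s\le K^{-8}$, the quantity $1-\bar\gamma_j$ is negligible.

\medskip\noindent\emph{Step 4: an open gate produces a gradient.}
Let $n=j+1$, $i=i(n)$, and $k=k_n$. The path to $j$ turns left at $n$, so $g_n(z)<K^{-5}$. From now on, $\zeta$, $U$, and $t=t_n$ denote values at $z$. Since $g_n(z)=U(t-1/2)$, we have $t\le2/3$. If $t\le0$, then $g_n<0$ on $\mathcal B$.

We simplify \eqref{Vi} on $\mathcal B$ by dropping the other switches, replacing $\pi_j\bar\gamma_j$ by one, and replacing the $1$-Lipschitz functions $\zeta,1/U,t_n$ by their values at $z$. The total error is $O(K^{-3})$. Taking expectations gives $K^2\nabla_{z_i}H_s^0(x)=Y+O(1/K)$, where
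\[
Y=\zeta-\frac9U(k-t\zeta)-\lambda\Big(k-\frac\zeta2\Big)
\]
for some $\lambda\ge0$ that vanishes if $t\le0$. Note that $\|\zeta\|^2=1-U^{-2}$. There are three cases.
\begin{itemize}
\item If $U\le3$, then $-\ip kY\ge-t+3(1-t^2)\ge1$, since $t\in[-1,2/3]$.
\item If $U>3$ and $t\le0$, then $\ip\zeta Y=\|\zeta\|^2-9tU^{-3}\ge8/9$.
\item If $U>3$ and $t>0$, the component of $Y$ orthogonal to $k$ is $(1+9t/U+\lambda/2)(\zeta-tk)$. Its norm is at least $(8/9-4/9)^{1/2}=2/3$.
\end{itemize}
In every case $\|Y\|\ge2/3$, which contradicts \eqref{small}.
\end{proof}

We next bound the rate at which an algorithm can pass through the stages.

\begin{lemma}\label{lem_hide}
Let $B=\lfloor\nu^2m/K^2\rfloor$, and consider an algorithm that makes at most $N<(T-1)B$ evaluations of $\bar H$. There are keys, and hidden vectors satisfying \eqref{unorm}, for which its output has $\pi_{T-1}(z)=0$ with probability at least $1/2$.
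\end{lemma}

\begin{proof}
Draw the keys uniformly from the unit sphere and $u_{j,l}\sim\mathcal N(0,I_m/m)$, all independently. We may assume that there are exactly $N$ evaluations, and we count the output as query $N+1$. We may also assume that trajectories are numbered in order of first use. Except with negligible probability, \eqref{unorm} holds and no vector $\xi_{j,l}$ in the first $N+1$ trajectories is replaced by zero.

Call queries $jB+1,\ldots,(j+1)B$ \emph{epoch $j$}. Only epochs $j\le T-2$ occur. In an auxiliary experiment, we use the untruncated Gaussian vectors $\xi_{j,l}$, and we answer the queries of epoch $j$ with $\gamma_j$ and all $\chi_n$, $n>j$, set to zero. Since $\pi_n\le\chi_n$, the stages after $j$ then have zero weight.

We claim that each query of epoch $j$ in this experiment satisfies, except with negligible probability,
\begin{equation}\label{closed}
g_n(z)\le0\ \text{ for all }n>j,\qquad\text{and}\qquad\ip{\kappa_j}{\Pi w_o}\le1/4.
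\end{equation}
Given the claim, a union bound and induction over the queries show that the auxiliary and true experiments coincide, and that the output has $\pi_{T-1}(z)=0$, except with negligible probability. Averaging over the keys and hidden vectors then proves the lemma.

The answers up to the end of epoch $j$ do not involve $k_n$ for $n>j$. So the first part of \eqref{closed} follows from \eqref{cap}.

For the second part, fix a query of epoch $j$ and write $y=\Pi w_o$ for its projected root block. Condition on the internal randomness of the algorithm, the keys, and all hidden and noise vectors of the other stages. This fixes everything before epoch $j$. We now drop the index $j$.

\medskip\noindent\emph{The posterior distribution.}
For each earlier query of the epoch, reveal the $D$ measurements $\ip{u_l+\xi_l}{\Pi w_l}$, where $\xi_l$ belongs to the trajectory that was queried. These measurements determine the answers, and hence $y$.

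Apply Gram--Schmidt to the directions used with the same trajectory and the same $l$, and discard redundant measurements. Each remaining measurement has the form $\ip{u_l}{e}+\ip{\xi_l}{e}$. Here $e$ is a unit vector that is determined by the past and is orthogonal to all earlier directions for this copy of $\xi_l$. Given $u$ and the past, the noise $\ip{\xi_l}{e}$ is therefore $\mathcal N(0,\nu^2/m)$.

It follows that the likelihood is a product of Gaussian factors, each involving a single $u_l$. Given the measurements, the $u_l$ are thus independent with laws $\mathcal N(\mu_l,\Sigma_l)$, where $\Sigma_l\preceq I/m$.

A measurement of block $l$ changes $\mu_l$ by $bZ$, where $Z$ is standard normal given the past and
\[
b=\frac{\Sigma_le}{(e^\top\Sigma_le+\nu^2/m)^{1/2}},\qquad\|b\|^2\le\frac1{\nu^2m}.
\]
There are at most $B$ such measurements. So $\mu_l=\sum_tb_tZ_t$, with predictable $b_t$ and $\sum_t\|b_t\|^2\le K^{-2}$.

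Let $v$ be an independent standard Gaussian vector, $\lambda^2=K^2/8$, and $A=\sum_t\ip v{b_t}^2$. Then
\[
\E e^{\lambda^2\|\mu_l\|^2/2}=\E e^{\lambda\ip v{\mu_l}}\le\big(\E e^{2\lambda\ip v{\mu_l}-2\lambda^2A}\big)^{1/2}\big(\E e^{2\lambda^2A}\big)^{1/2}\le2^{1/4}.
\]
Indeed, given $v$, the first factor involves an exponential martingale of mean one. Given the $b_t$, the mean of $e^{2\lambda^2A}$ is $\det(I-4\lambda^2\sum_tb_tb_t^\top)^{-1/2}\le(1-4\lambda^2K^{-2})^{-1/2}=\sqrt2$. By Markov's inequality, except with negligible probability,
\begin{equation}\label{mu}
\|\mu_l\|\le\frac1{4D}\quad\text{and}\quad\|u_l\|\ge\frac12\qquad\text{for all }l.
\end{equation}

\noindent\emph{The gate remains closed.}
By multilinearity,
\[
\Psi(u)=\Psi(\mu)+\sum_{l=1}^DM_l(u_l-\mu_l),\qquad M_l=\Psi(u_1,\ldots,u_{l-1},\,\cdot\,,\mu_{l+1},\ldots,\mu_D).
\]
Given the measurements and $u_1,\ldots,u_{l-1}$, the variable $\ip y{M_l(u_l-\mu_l)}$ is a centered Gaussian with standard deviation at most $\rho\|M_l\|/\sqrt m$. Except with negligible probability, its absolute value is at most $K\rho\|M_l\|/\sqrt m$.

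On the event \eqref{mu}, inequality \eqref{swap} shows that each replacement of a $u_l$ by $\mu_l$ at least halves the norm of $\Psi$. Hence $\|\Psi(\mu)\|\le2^{-D}\|\Psi(u)\|$. One more use of \eqref{swap} gives $\|M_l\|\le2D\|\Psi(u)\|$. Since $2^D\ge d$ and $\rho^2\le2K^{-15}m$, we conclude that
\[
|\ip{\kappa_j}{y}|\le2^{-D}\rho+2D^2K\rho/\sqrt m\le1/4.
\]
This proves \eqref{closed}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_low}
There is an absolute constant $C$ such that the following holds, with $\Gamma$ given by \eqref{Gamma}. Assume \eqref{regime}, and consider any randomized algorithm that makes at most
\begin{equation}\label{budget}
\frac1\Gamma\cdot\frac{dL_0^3\Delta}{\delta\epsilon^3}\,\min\Big\{d,\frac{L_0}\epsilon\Big\}^{1/2}
\end{equation}
evaluations. Then there is an admissible problem on which its output $\theta^{\rm out}$ satisfies
\[
\PP\big\{\|\nabla F_\sigma(\theta^{\rm out})\|>2\epsilon\ \text{ for all }\sigma\in(0,\eta]\big\}\ge\frac12.
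\]
\end{theorem}

\begin{proof}
Let $\ell=\eta/s_0=4\delta/(L_0\rho)$, and define
\[
\bar F(\theta,\omega)=2\epsilon K^3\ell\,\bar H(\theta/\ell,\omega).
\]
By Lemma~\ref{lem_reg}, its Lipschitz constant is at most $2\epsilon K^4\nu=2L_0/K\le L_0$, and
\[
F(0)-\inf F\le\frac{8\epsilon K^5\delta T}{L_0\rho}+\frac{8\epsilon K^4\delta\rho^2}{L_0}\le\frac\Delta2+8K^{-12}\delta\le\Delta.
\]
So the problem is admissible. Next,
\[
(T-1)B\ge\frac{\Delta L_0\rho}{64K^5\delta\epsilon}\cdot\frac{dL_0^2}{4K^{13}\epsilon^2}=\frac1{256K^{26}}\cdot\frac{dL_0^3\Delta}{\delta\epsilon^3}\min\Big\{d,\frac{L_0}\epsilon\Big\}^{1/2},
\]
which exceeds \eqref{budget} because $\Gamma=K^{27}$.

An evaluation of $\bar F$ is equivalent to an evaluation of $\bar H$, so we may choose the keys and hidden vectors by Lemma~\ref{lem_hide}. For $\sigma\le\eta$, we have $\sigma/\ell\le s_0$ and $\nabla F_\sigma(\theta)=2\epsilon K^3\nabla H_{\sigma/\ell}(\theta/\ell)$. Lemma~\ref{lem_geo} completes the proof.
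\end{proof}

\begin{corollary}\label{cor_tight}
Let $N^*$ be the smallest number of evaluations with which some algorithm achieves $\E\|\nabla F_\eta(\theta^{\rm out})\|^2\le\epsilon^2$ on every admissible problem. If $\Delta\ge\delta$, $\epsilon\le L_0/d$, and $d\ge\max\{16,\Gamma\}$, then
\[
\frac1\Gamma\cdot\frac{d^{3/2}L_0^3\Delta}{\delta\epsilon^3}\le N^*\le O(1)\cdot\frac{d^{3/2}L_0^3\Delta}{\delta\epsilon^3}.
\]
\end{corollary}

\begin{proof}
The conditions imply \eqref{regime}, and the conclusion of Theorem~\ref{thm_low} gives $\E\|\nabla F_\eta(\theta^{\rm out})\|^2\ge2\epsilon^2$. The upper bound is Corollary~\ref{cor_up}.
\end{proof}

Four remarks help to interpret these results. First, if $L_0/\epsilon$ and $\Delta/\delta$ are bounded by a fixed power of $d$, then $\Gamma=\exp(O((\log\log d)^2))=d^{o(1)}$. The condition $d\ge\Gamma$ then holds for all large $d$. Taking $L_0=\Delta=\delta=1$ and $\epsilon=1/d$ shows that no method has complexity $O(d^a\delta^{-1}\epsilon^{-3})$ with $a<3/2$, or $O(d\delta^{-1}\epsilon^{-b})$ with $b<7/2$.

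Second, the convergence theorem of \citet{GP} allows nonincreasing smoothing parameters $\eta_k$, and measures the gradient of $F_{\eta_R}$ at the output. Theorem~\ref{thm_low} holds for all $\sigma\le\eta$ simultaneously. It therefore covers every schedule with $\eta_R\le\eta$, including those chosen from the data.

Third, the Gaussian perturbation has typical length $\eta\sqrt d=\delta/L_0$. With this radius, the method of \citet{KS} finds a Goldstein $\epsilon$-stationary point in $O(dL_0^3\Delta/(\delta\epsilon^3))$ evaluations. Our lower bound is larger by the factor $\min\{d,L_0/\epsilon\}^{1/2}/\Gamma$. So the two criteria have different complexities on the same class of problems.

Finally, Algorithm~\ref{alg} evaluates each trajectory twice, while the lower bound permits unlimited reuse. In the range of Corollary~\ref{cor_tight}, further use of common random numbers saves at most a factor $O(\Gamma)$ in the number of evaluations.

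\section{Conclusion}\label{sec_concl}

For $\epsilon\le L_0/d$, and under the mild conditions of Corollary~\ref{cor_tight}, finding an $\epsilon$-stationary point of the Gaussian smoothing takes $d^{3/2}L_0^3\Delta/(\delta\epsilon^3)$ noisy evaluations, up to the subpolynomial factor $\Gamma$. A single-loop method with two evaluations per trajectory attains this order. Two questions remain. One is whether $\Gamma$ can be removed. The other is the exact complexity for $\epsilon>L_0/d$, where our lower bound is of order $d\delta^{-1}\epsilon^{-7/2}$ and we have no matching algorithm.

\end{document}
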